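# Sharp Generalization Bounds for Language Generation with Spectrum Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrum control trains the output embedding matrix of a language model under a prescribed decay of its singular values. The generalization bound that supports it (Wang et al., 2020) grows linearly with the vocabulary size $N$. We replace it by a bound of order $\Gamma\sqrt{\log N/n}$, where $n$ is the sample size and $\Gamma$ is an explicit function of the spectrum. The bound holds for every spectrum and every convex loss that is Lipschitz in the maximum norm. It is optimal over these losses up to an absolute constant once $N$ is at least the squared embedding dimension. When the right singular vectors have small $\ell_1$-norm, it also improves the best Frobenius-norm bounds by a power of the dimension. Finally, for cross-entropy and singular values decaying like $j^{-\gamma}$, we show that the factor $N$ can be deleted from the original uniform bound if $\gamma>3/2$, and cannot be deleted if $\gamma<3/2$.

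## 1 Introduction

A neural language model scores the next word by multiplying a $d$-dimensional hidden state with an $N\times d$ embedding matrix. Trained embedding matrices tend to have a few dominant singular values. Wang et al. (2020) counter this by steering the spectrum toward a polynomial or exponential prior. Their Theorem 4.1 describes the resulting trade-off: slower decay lowers the training loss but enlarges the generalization gap.

However, the gap in that theorem is proportional to $N/\sqrt n$, which is large for realistic vocabularies. Norm-based bounds for multi-class prediction avoid this factor. Under the hypotheses of Wang et al., though, Euclidean bounds pay a factor $\sqrt d$ instead. Neither approach identifies the actual cost of slow decay.

In this paper, we determine that cost. Theorem 4.1 gives an upper bound for an arbitrary spectrum, and Theorem 4.5 gives matching lower bounds. The main tool is an inequality for a convex loss applied to a product of two learned factors. It adds the complexities of the factors and loses no logarithm of the sample size. It also allows the encoder to be trained (Corollary 4.4), whereas the original analysis freezes it.

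We then ask whether $N$ has to appear at all. For cross-entropy, Theorem 4.7 shows that the answer changes at the decay exponent $\gamma=3/2$.

## 2 Related Work

Vector contraction reduces the dependence on the number of classes to $\sqrt N$ for Frobenius balls (Maurer, 2016a). For losses that are Lipschitz in the maximum norm, Lei et al. (2019) obtain $\log^{3/2}(nN)$. Appert & Catoni (2021) improve the logarithms in the related $k$-means problem. The closest result to ours is Theorem 5.2 of *Optimal Rates for Learning $k$-Means* (arXiv:2612.45100). It bounds the Gaussian average of $n$ maxima of $N$ linear forms over the Euclidean unit ball by $C\sqrt{n\log N}$, also by approximating the maximizer in stages. Our Proposition A.5 reduces to an estimate of this kind when the features are fixed, and we claim no novelty for that case.

Other work exploits matrix structure. Ledent et al. (2025) use Schatten quasi-norms, with polynomial dependence on the layer widths. Kakade et al. (2012) use group norms to analyze online multi-class algorithms with features bounded in the maximum norm. Those guarantees concern specific algorithms rather than empirical risk minimization. Chain rules for learned features are due to Maurer (2016b) and Tripuraneni et al. (2020). They involve, respectively, a Gaussian average of difference quotients and an extra $\log n$.

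Our upper bounds use chaining with mutual information (Asadi et al., 2018), majorizing measures (Talagrand, 2014), and their interpretation as codes (Chu & Raginsky, 2023). Lemma A.3 is a subgaussian relative of the measure decompositions of Austin (2018) and Eldan (2020). The lower bounds draw on the bad empirical minimizers of Feldman (2016), and on the observation of Eisenstat & Angluin (2007) that unions can gain a logarithmic factor in capacity.

## 3 Problem Setup

**Notation:** We write $[k]=\{1,\dots,k\}$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Logarithms are natural, and $\mathrm{Ent}$ is Shannon entropy. Constants $c,C>0$ are absolute unless stated otherwise and may change between lines.

### 3.1 The Spectrum-Controlled Output Layer

Let $d\le N$, $s_1\ge\dots\ge s_d\ge0$ and $1\le V\le\sqrt d$. The class $\mathcal P$ consists of all $\mathbf W\in\mathbb R^{N\times d}$ that admit a singular value decomposition $\mathbf U\boldsymbol\Sigma\mathbf V^\top$ with
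$$\sigma_j\le s_j\quad\text{and}\quad\|v_j\|_1\le V\qquad\text{for all }j,$$
where $v_j$ is the $j$-th column of $\mathbf V$. The polynomial prior is $s_j=c_1j^{-\gamma}$, and the exponential prior is $s_j=c_1\exp(-c_2j^\gamma)$.

The second condition is the hypothesis $\|\mathbf V\|_1\le V$ of Wang et al. Spectral constraints are rotation invariant, so we include this hypothesis in the definition of the class. The value $V=\sqrt d$ imposes no restriction.

The sample $S=\{(h_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $\mathcal D$ on $[-H,H]^d\times[N]$. Let $L_S(\mathbf W)$ and $L_{\mathcal D}(\mathbf W)$ be the empirical and expected values of $\ell(\mathbf Wh,y)$. Let $\widehat{\mathbf W}$ minimize $L_S$ over $\mathcal P$, and put
$$\mathrm{Gap}=\sup_{\mathbf W\in\mathcal P}\big(L_{\mathcal D}(\mathbf W)-L_S(\mathbf W)\big).$$
Thus $L_{\mathcal D}(\widehat{\mathbf W})\le\min_{\mathcal P}L_S+\mathrm{Gap}$.

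We call $\ell$ *$G$-admissible* if each $\ell(\cdot,y)$ is convex and $G$-Lipschitz for $\|\cdot\|_\infty$. The cross-entropy loss $\log\sum_ke^{z_k}-z_y$, used by Wang et al., is $2$-admissible. We assume $|\ell(\mathbf Wh,y)|\le B$ on $\mathcal P$ and write $\varepsilon_\delta=B\sqrt{2\log(1/\delta)/n}$.

### 3.2 Existing Bounds

For either prior with $\gamma>1/2$, the complexity term of Wang et al. is a head-plus-tail upper estimate of
$$GVH\,N\,\|s\|_2\sqrt{\log d/n}.\tag{3.1}$$
A Frobenius-norm analysis uses $\|\mathbf W\|_F\le\|s\|_2$ and $\|h\|_2\le H\sqrt d$. Even with the best logarithm from Section 2, it gives
$$GH\sqrt d\,\|s\|_2\sqrt{\log(2N)/n}.\tag{3.2}$$

## 4 Theoretical Analysis

### 4.1 Upper Bound

Two cutoffs govern the rate, one set by the geometry and one by the sample size:
$$a=\lfloor d/V^2\rfloor,\qquad b=\lceil n/\log(2N)\rceil.$$
With $m=\min\{a,b\}$ and $M=\min\{d,\max\{a,b\}\}$, define
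$$\Gamma=\sum_{j\le m}s_j+\Big(m\sum_{m<j\le M}s_j^2\Big)^{1/2}.$$
The following theorem is proved in Appendix A.

**Theorem 4.1.** For every spectrum $s$ and every $G$-admissible loss, with probability at least $1-\delta$,
$$L_{\mathcal D}(\widehat{\mathbf W})-\min_{\mathcal P}L_S\ \le\ \mathrm{Gap}\ \le\ C\,GVH\,\Gamma\sqrt{\frac{\log(2N)}n}+\varepsilon_\delta.\tag{4.1}$$

Table 1: Order of $\Gamma/s_1$, up to constants depending on $\gamma$ and $c_2$.

| Prior | $\Gamma/s_1$ |
|---|---|
| Exponential, or polynomial with $\gamma>1$ | $1$ |
| Polynomial, $\gamma=1$ | $\log(2m)$ |
| Polynomial, $1/2<\gamma<1$ | $m^{1-\gamma}$ |
| Polynomial, $\gamma=1/2$ | $\sqrt{m\log(2M/m)}$ |
| Polynomial, $0<\gamma<1/2$ | $\sqrt m\,M^{1/2-\gamma}$ |

**Remark 4.2.** Since $\Gamma\le2\sqrt a\|s\|_2$, the complexity term in (4.1) is at most $C\sqrt{\log N/N}$ times (3.1), and at most a constant times (3.2). It improves on (3.2) by a factor of order $(d/V^2)^{1/2}$ for $\gamma>1$, and of order at least $(d/V^2)^{\gamma-1/2}$ for $1/2<\gamma<1$. This second gain disappears at $V=\sqrt d$.

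**Remark 4.3.** Slow decay changes the rate of learning itself. If $a\ge b$ and $1/2<\gamma<1$, the complexity term has order $GVHs_1(\log(2N)/n)^{\gamma-1/2}$ for $n\ge\log(2N)$.

The argument also covers joint training. Let the examples be context-word pairs $(x_i,y_i)$, and let $\mathcal H$ be a countable class of encoders with values in $[-H,H]^d$. For independent standard Gaussians $g_i$, put $\mathfrak G_n=n^{-1}\mathbb E\sup_{h\in\mathcal H}\|\sum_ig_ih(x_i)\|_\infty$.

**Corollary 4.4.** Fix $k\in[d]$ and a $G$-admissible loss. With probability at least $1-\delta$, every $(\mathbf W,h)\in\mathcal P\times\mathcal H$ satisfies
$$L_{\mathcal D}-L_S\le CGV\Big[\Big(H\sqrt{\tfrac{\log(2N)}n}+\mathfrak G_n\Big)\sum_{j\le k}s_j+H\Big(\sum_{j>k}s_j^2\Big)^{1/2}\Big]+\varepsilon_\delta.$$

### 4.2 Lower Bounds

The next theorem is proved in Appendix B.

**Theorem 4.5.**

(i) Let $N\ge\max\{4,d^2\}$ and $n\ge\log(2N)$. For every $s$ and $V$, some $G$-admissible loss and some $\mathcal D$ satisfy
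$$\mathbb E\,\mathrm{Gap}\ge c\,GVH\,\Gamma\sqrt{\log(2N)/n}.\tag{4.2}$$
If also $N\ge25n^2$, the loss and $\mathcal D$ can be chosen so that every sample has an empirical minimizer whose own gap is this large.

(ii) Let $\ell$ be cross-entropy, $N\ge2d$, and $VH\|s\|_2\le\min\{1,\sqrt{N/n}\}/200$. Then some $\mathcal D$ satisfies
$$\inf_{\mathbf W\in\mathbb R^{N\times d}}L_{\mathcal D}(\mathbf W)-\mathbb E\min_{\mathcal P}L_S\ge VH\Gamma/(100\sqrt n).$$

(iii) Let $\ell$ be cross-entropy, take either prior with $\gamma>1/2$, and fix $\kappa\ge3$. Suppose that $a\ge a_0$, $a^3\le N\le a^\kappa$, $n\ge N$ and $s_1VH\ge N$. Then (4.2) holds for some $\mathcal D$, with $G=2$. Here $a_0$ and $c$ depend only on $\gamma,c_2,\kappa$.

**Remark 4.6.** Part (i) identifies the worst-case gap over admissible losses up to an absolute constant. Part (ii) shows that the factor $\Gamma$ is needed for cross-entropy, whichever estimator replaces $\widehat{\mathbf W}$. Part (iii) shows that a uniform bound for cross-entropy needs the factor $\sqrt{\log N}$ as well.

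### 4.3 Removing the Vocabulary Size

By (4.2), a bound for all admissible losses must depend on $N$. Cross-entropy has an additional symmetry, since its log-partition term ignores the order of the words. Appendix C uses this to prove the following.

**Theorem 4.7.** Let $\ell$ be cross-entropy.

(i) Suppose that $s_j\le s_*j^{-\gamma}$ with $\gamma>3/2$. Then for every $N$, with probability at least $1-\delta$,
$$\mathrm{Gap}\le C_\gamma\,s_*VH\sqrt{\log(2d)/n}+\varepsilon_\delta.$$

(ii) Suppose that $s_j=s_1j^{-\gamma}$ with $s_1>0$ and $1/2<\gamma<3/2$, and let $V=1$. For infinitely many $d$ there are $n,N$ such that, for all large $H$, some $\mathcal D$ has the following property. With probability at least $1/10$, some $\mathbf W\in\mathcal P$ satisfies
$$L_S(\mathbf W)\le\frac1n\qquad\text{and}\qquad L_{\mathcal D}(\mathbf W)\ge\frac{c\,s_1H\,d^{3/2-\gamma}}{\sqrt{n\log d}}.$$

**Remark 4.8.** Part (i) is (3.1) with the factor $N$ deleted, and it covers every exponential prior. In part (ii) we may take $B=\log N+2H\|s\|_2=O_\gamma(s_1H)$. Hence $\varepsilon_\delta$ cannot absorb the lower bound, and the deletion fails below $3/2$.

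## 5 Conclusions and Future Work

We determined the worst-case generalization gap of a spectrum-controlled output layer, and located the decay exponent at which the vocabulary size drops out of the cross-entropy bound. Three questions remain open: the endpoint $\gamma=3/2$, the exact logarithm when $N$ is close to $d$, and the exact logarithm for cross-entropy outside the range of Theorem 4.5(iii).

# Appendix

## A Proof of Theorem 4.1

**Preliminaries.** Let $\epsilon$ be uniform on $\{\pm1\}^n$ and let $\phi_i=\ell(\cdot,y_i)/G$. By symmetrization and McDiarmid's inequality, with probability at least $1-\delta$,
$$\mathrm{Gap}\le\frac{2G}n\,\mathbb E\sup_{\mathbf W\in\mathcal P}\sum_i\epsilon_i\phi_i(\mathbf Wh_i)+\varepsilon_\delta.\tag{A.1}$$
We fix the sample, regard a maximizer as a function of $\epsilon$, and reveal it gradually.

Our filtrations $(\mathcal F_j)_{j\ge0}$ consist of finite $\sigma$-algebras, start from the trivial one, and may use auxiliary randomness. Write $\mathbb E_j$ for conditional expectation and $I_j$ for the mutual information between $\epsilon$ and $\mathcal F_j$. The *cost* of the filtration is $\sum_{j\ge1}4^{-j}I_j$. A superscript $(j)$ denotes a copy that is conditionally independent given $\mathcal F_j$.

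**Lemma A.1.** Let $z_i=z_i(\epsilon)\in\mathbb R^N$, and let $\pi_i$ be a subgradient of $\phi_i$ at $z_i$, so that $\|\pi_i\|_1\le1$. For a filtration of cost $K$,
$$\mathbb E\sum_i\epsilon_i\phi_i(z_i)\le\Big(8K\sum_i\mathcal V_i\Big)^{1/2},\qquad\mathcal V_i=\sum_{j\ge0}4^j\,\mathbb E\sum_k|\pi_{ik}|\big(z_{ik}-z_{ik}^{(j)}\big)^2,$$
provided that all $\mathcal V_i$ are finite.

*Proof.* Put $F_i=\phi_i(z_i)$. By symmetry and convexity,
$$\mathbb E(F_i-\mathbb E_jF_i)^2=\mathbb E(F_i-F_i^{(j)})_+^2\le\mathbb E\langle\pi_i,z_i-z_i^{(j)}\rangle^2.$$
Hence $\sum_j4^j\mathbb E(F_i-\mathbb E_jF_i)^2\le\mathcal V_i$, and in particular $\mathbb E_jF\to F$ in $L_2$. With $\bar\epsilon_j=\mathbb E_j\epsilon$, it follows that
$$\mathbb E\langle\epsilon,F\rangle=\sum_{j\ge0}\mathbb E\langle\bar\epsilon_{j+1}-\bar\epsilon_j,\,F-\mathbb E_jF\rangle.$$
The Gibbs variational principle and $\mathbb Ee^{\langle u,\epsilon\rangle}\le e^{\|u\|_2^2/2}$ give $\mathbb E\|\bar\epsilon_j\|_2^2\le2I_j$. Thus $\sum_j4^{-j}\mathbb E\|\bar\epsilon_{j+1}-\bar\epsilon_j\|_2^2\le8K$. Apply Cauchy–Schwarz. $\square$

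The Gaussian width of a Euclidean set $\mathcal T$ is $\mathbb E\sup_{t\in\mathcal T}\langle g,t\rangle$, where $g$ is standard Gaussian.

**Lemma A.2.** Let $t=t(\epsilon)$ take values in a set of Gaussian width at most $\mathfrak w$. There are functions $Y_1,Y_2,\dots$ of $\epsilon$ with $\sum_j4^{-j}\mathrm{Ent}(Y_j)\le C$ such that, whenever $(Y_j)$ is adapted,
$$\sum_{j\ge0}4^j\,\mathbb E\|t-\mathbb E_jt\|_2^2\le C\mathfrak w^2.$$

*Proof.* Assume $\mathfrak w>0$, since otherwise $t$ is constant. The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) gives partitions $\mathcal A_l$ of the range of $t$ with $|\mathcal A_0|=1$, $|\mathcal A_l|\le2^{2^l}$ and $\sum_l2^{l/2}\delta_l\le C$. Here $\mathfrak w\delta_l$ is the diameter of the cell $A_l(t)$ containing $t$.

Let $l_j$ be the least $l$ with $\delta_l\le4^{-j}2^{l/2}$, and set $Y_j=(l_j,A_{l_j}(t))$. The weights $2^{-l-1}2^{-2^l}$ on pairs $(l,A)$ sum to at most one, so $\mathrm{Ent}(Y_j)\le2\,\mathbb E2^{l_j}$.

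If $l_j=l\ge1$, then $4^{-j}<2^{-(l-1)/2}\delta_{l-1}$. If $l_j=l\ge0$, then $4^j\delta_l\le2^{l/2}$. Summing a geometric series for each $l$ gives
$$\sum_j4^{-j}2^{l_j}+\sum_j4^j\delta_{l_j}^2\le C+C\sum_l2^{l/2}\delta_l\le C.$$
For $j\ge1$, the point $\mathbb E_jt$ lies in the convex hull of $A_{l_j}(t)$, so $\|t-\mathbb E_jt\|_2\le\mathfrak w\delta_{l_j}$. For $j=0$, use $\delta_0\le C$. $\square$

**Lemma A.3.** Let $\mu$ be a probability measure on a finite set, let $X$ be a vector-valued function on that set, and let $Q\succ0$. Write $x_\nu=\mathbb E_\nu X$ and $\|x\|_Q^2=x^\top Qx$. There is a finite mixture $\mu=\sum_z\lambda_z\mu_z$ such that
$$\mathrm{Ent}(\mu)-\sum_z\lambda_z\mathrm{Ent}(\mu_z)\le\tfrac12\sum_z\lambda_z\|x_{\mu_z}-x_\mu\|_Q^2,$$
and $\log\mathbb E_{\mu_z}e^{\langle u,X-x_{\mu_z}\rangle}\le\frac12u^\top Q^{-1}u$ for all $z$ and $u$.

*Proof.* Let $\Phi(\nu)=\frac12\|x_\nu\|_Q^2+\mathrm{Ent}(\nu)$. The convex hull of the graph of $\Phi$ is compact. Hence some finite mixture representing $\mu$, with positive weights, maximizes $\sum_z\lambda_z\Phi(\mu_z)$. Comparison with the trivial mixture gives the first claim.

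Let $\nu\ll\mu_z$. For small $\theta>0$, split $\mu_z=\theta\nu+(1-\theta)\nu_\theta$. Maximality gives $\theta\Phi(\nu)+(1-\theta)\Phi(\nu_\theta)\le\Phi(\mu_z)$. Differentiating at $\theta=0$ yields
$$\tfrac12\|x_\nu-x_{\mu_z}\|_Q^2\le\mathrm{KL}(\nu\|\mu_z).$$
The log-moment generating function equals $\sup_\nu\{\langle u,x_\nu-x_{\mu_z}\rangle-\mathrm{KL}(\nu\|\mu_z)\}$, so the second claim follows. $\square$

We now apply this decomposition repeatedly, demanding extra precision in the directions that have already moved. As a result, no direction fluctuates on many scales.

**Lemma A.4.** Let $X=X(\epsilon)$ lie in a Euclidean unit ball, and let $Y_j$ be functions of $\epsilon$ with $\sum_j4^{-j}\mathrm{Ent}(Y_j)\le C$. There is a filtration of cost at most $C'$, to which $(Y_j)$ is adapted, with the following properties. Put $X_j=\mathbb E_jX$ and $\xi_j=2^j(X_{j+1}-X_j)$. Then $X_j\to X$ in $L_2$. Moreover, there are $\mathcal F_j$-measurable matrices $B_j\succeq0$ with $\sum_jB_j\preceq I$ such that, for all $u$,
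$$\mathbb E_je^{\langle u,\xi_j\rangle}\le e^{\|u\|_2^2/2},\qquad\big(\mathbb E_j\langle u,\xi_j\rangle^4\big)^{1/2}\le C\,u^\top B_ju.\tag{A.2}$$

*Proof.* Along with the filtration, define $D_j=\mathbb E_j\xi_j\xi_j^\top$ and $R_j=2R_{j-1}+D_j$, starting from $R_{-2}=R_{-1}=0$.

To pass from $\mathcal F_j$ to $\mathcal F_{j+1}$, first reveal $Y_{j+1}$. On each resulting atom, apply Lemma A.3 to the conditional law of $\epsilon$ with $Q=4^{j+1}(I+R_{j-1})$, which is already determined. Then reveal the mixture index, drawn from its conditional law given $\epsilon$. This construction, together with Hoeffding's lemma for $j=0$, gives
$$\log\mathbb E_je^{\langle u,2^j(X-X_j)\rangle}\le\tfrac12u^\top(I+R_{j-2})^{-1}u.\tag{A.3}$$
Thus $X_j\to X$. By Jensen's inequality, $\xi_j$ satisfies the same bound. This proves the first part of (A.2) and shows that $D_j\preceq I$.

*Cost.* Lemma A.3 and the orthogonality of martingale increments give
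$$I_{j+1}-I_j\le\mathrm{Ent}(Y_{j+1})+2\,\mathbb E\operatorname{tr}\big((I+R_{j-1})D_j\big)\le\mathrm{Ent}(Y_{j+1})+2\,\mathbb E\operatorname{tr}R_j.$$
Furthermore,
$$\sum_j4^{-j}\mathbb E\operatorname{tr}R_j=2\sum_j4^{-j}\mathbb E\operatorname{tr}D_j=2\sum_j\mathbb E\|X_{j+1}-X_j\|_2^2\le2.$$
The cost equals $\frac13\sum_{j\ge0}4^{-j}(I_{j+1}-I_j)$, so it is bounded.

*Fourth moments.* We have $I+R_j=I+4R_{j-2}+2D_{j-1}+D_j\preceq4(I+R_{j-2})$, where $D_{-1}=0$. Hence, given $\mathcal F_j$, the vector $\xi_j$ is subgaussian with variance proxy $4(I+R_j)^{-1}$ and has covariance at most $R_j$.

For $t\in\mathbb Z$, let $u_t$ be the projection of $u$ onto the eigenspaces of $R_j$ with eigenvalues in $[2^t,2^{t+1})$. The kernel of $R_j$ contributes nothing to $\langle u,\xi_j\rangle$. In conditional norms, $Z_t=\langle u_t,\xi_j\rangle$ satisfies
$$\|Z_t\|_{L_2}\le C2^{t/2}\|u_t\|_2,\qquad\|Z_t\|_{L_8}\le C\min\{1,2^{-t/2}\}\|u_t\|_2.$$
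Use $\|Z_t\|_{L_4}\le\|Z_t\|_{L_2}^{1/3}\|Z_t\|_{L_8}^{2/3}$ for $t<0$, and $\|Z_t\|_{L_4}\le\|Z_t\|_{L_8}$ otherwise. This gives $\|Z_t\|_{L_4}\le C2^{-|t|/6}\|u_t\|_2$. By the triangle and Cauchy–Schwarz inequalities,
$$\|\langle u,\xi_j\rangle\|_{L_4}^2\le C\sum_t2^{-|t|/4}\|u_t\|_2^2.$$

Let $f(x)=x^{1/4}/(1+x^{1/4})$ and $B_j=f(2R_j)-f(R_j)$. Since $f(2x)-f(x)\ge c\min\{x,1/x\}^{1/4}$, the second part of (A.2) follows. The function $f$ is operator monotone, being the composition of the operator monotone functions $x^{1/4}$ and $x/(1+x)$. Therefore $B_j\preceq f(R_{j+1})-f(R_j)$, and the sum telescopes to at most $I$. $\square$

**Proposition A.5.** Let $\mathcal X$ be a set of $N\times p$ matrices with $\|X\|_F\le\alpha$. Suppose that a matrix $T$ satisfies $\|Xv\|_\infty\le\|Tv\|_2$ for all $X\in\mathcal X$ and all $v$. Let $\Psi$ be a set of tuples $(\psi_1,\dots,\psi_n)$ in $\mathbb R^p$ with $\|\psi_i\|_2\le\beta$, and let $\mathfrak w$ be the Gaussian width of $\{(T\psi_i)_{i\le n}:\psi\in\Psi\}$. If the $\phi_i$ are convex and $1$-Lipschitz for $\|\cdot\|_\infty$, then
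$$\mathbb E\sup_{X\in\mathcal X,\,\psi\in\Psi}\sum_i\epsilon_i\phi_i(X\psi_i)\le C\big(\alpha\beta\sqrt{n\log(2N)}+\mathfrak w\big).$$

*Proof.* Rescale so that $\alpha=\beta=1$, and let $(X,\psi)$ be an arbitrary function of $\epsilon$ with values in $\mathcal X\times\Psi$. Apply Lemma A.2 to $(T\psi_i)_i$. Then apply Lemma A.4 to $X$, viewed as a vector, with the resulting $Y_j$.

We need two standard estimates. The first is Young's convolution inequality in the form
$$\sum_{j\ge J}4^j\Big(\sum_{l\ge j}2^{-l}c_l\Big)^2\le4\sum_{l\ge J}c_l^2.\tag{A.4}$$
The second is Khas'minskii's argument. Suppose that $N$ nonnegative adapted sequences satisfy $\mathbb E_j\sum_{l\ge j}c_{lk}\le K$ for all $j,k$. Expanding the $q$-th power in ordered indices and conditioning successively gives $\mathbb E(\sum_jc_{jk})^q\le q!K^q$. Thus $\mathbb E\exp(\sum_jc_{jk}/(2K))\le2$, and
$$\mathbb E\max_k\sum_jc_{jk}\le2K\log(2N).\tag{A.5}$$

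Fix $i$. Put $\bar\psi_j=\mathbb E_j\psi_i$, $u_{jk}=e_k\bar\psi_j^\top$, $\eta_{jk}=\langle u_{jk},\xi_j\rangle$ and $\beta_{jk}=\langle u_{jk},B_ju_{jk}\rangle$. By Jensen's inequality, $\beta_{jk}\le\mathbb E_j\langle e_k\psi_i^\top,B_j(e_k\psi_i^\top)\rangle$. Together with $\sum_jB_j\preceq I$ and (A.2), this gives
$$\mathbb E_j\sum_{l\ge j}\beta_{lk}\le1,\qquad\mathbb E_j\sum_{l\ge j}\eta_{lk}^2\le C.\tag{A.6}$$
Subgaussianity gives $\mathbb E_je^{\eta_{jk}^2/4}\le\sqrt2$. Using $e^x\le1+xe^x$, Cauchy–Schwarz and (A.2), we obtain $\mathbb E_je^{\eta_{jk}^2/8}\le e^{C\beta_{jk}}$. Iteration and Fatou's lemma give $\mathbb E\exp\sum_j(\eta_{jk}^2/8-C\beta_{jk})\le1$. Taking the maximum over $k$, and applying (A.5) to $\beta_{jk}$, yields
$$\mathbb E\max_k\sum_j\eta_{jk}^2\le C\log(2N).\tag{A.7}$$

Lemmas A.2 and A.4 imply that $X_j\bar\psi_j\to z_i:=X\psi_i$ in $L_2$. Telescoping gives $z_i=X_j\bar\psi_j+r_j+q_j$, where
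$$r_{jk}=\sum_{l\ge j}2^{-l}\eta_{lk},\qquad q_j=\sum_{l\ge j}X_{l+1}(\bar\psi_{l+1}-\bar\psi_l).$$
The term $X_j\bar\psi_j$ cancels in $z_i-z_i^{(j)}$. The weights $|\pi_{ik}|$ in Lemma A.1 do not depend on $j$, so
$$\mathcal V_i\le4\,\mathbb E\max_k\sum_j4^jr_{jk}^2+4\,\mathbb E\max_k\sum_j4^j\mathbb E_jr_{jk}^2+8\sum_j4^j\mathbb E\|q_j\|_\infty^2.$$
The first term is at most $C\log(2N)$ by (A.4) and (A.7). For the second, (A.4) and (A.6) show that $c_{jk}=4^j\mathbb E_jr_{jk}^2$ satisfies the hypothesis of (A.5). So this term is also at most $C\log(2N)$. Since $X_{l+1}$ lies in the convex hull of $\mathcal X$, (A.4) bounds the third term by
$$C\sum_l4^l\,\mathbb E\|T(\bar\psi_{l+1}-\bar\psi_l)\|_2^2\le C\sum_l4^l\,\mathbb E\|T(\psi_i-\bar\psi_l)\|_2^2.$$
Summing over $i$ and using Lemma A.2 gives $\sum_i\mathcal V_i\le C(n\log(2N)+\mathfrak w^2)$. Lemma A.1 completes the proof. $\square$

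*Proof of Theorem 4.1.* Absorb the ratios $\sigma_j/s_j$ into $\mathbf U$. Then $\mathbf W=\mathbf U\mathbf S\mathbf V^\top$ with $\mathbf S=\operatorname{diag}(s)$ and $\|\mathbf U\|_2\le1$. Split $\mathbf W=\mathbf W_1+\mathbf W_2+\mathbf W_3$ along the index ranges $j\le m$, $m<j\le M$ and $j>M$. Put
$$A=\sum_{j\le m}s_j,\qquad\tau^2=\sum_{m<j\le M}s_j^2,\qquad R=VH\sqrt{2a}\ge\|h_i\|_2.$$

If $M<d$, then $\Gamma\ge\sqrt{mM}\,s_M=\sqrt{ab}\,s_M$, so $\|\mathbf W_3h_i\|_2\le s_MR\le\sqrt2VH\Gamma/\sqrt b$. If $b\le a$, then $|\langle v_j,h_i\rangle|\le VH$ gives $\|\mathbf W_2h_i\|_2\le VH\tau\le VH\Gamma/\sqrt b$. Since $b^{-1}\le\log(2N)/n$, we may delete these parts in (A.1) at a cost within the claimed bound.

It remains to treat $\mathbf W_1$, together with $\mathbf W_2$ when $a<b$ and $\tau>0$. Let a subscript $m$ denote the leading $m$ components. Set
$$X=\big[\sqrt{VH}\,\mathbf U_m\mathbf S_m^{1/2},\ \sqrt{R/\tau}\,\mathbf W_2\big],\qquad\psi_i=\big((VH)^{-1/2}\mathbf S_m^{1/2}\mathbf V_m^\top h_i,\ \sqrt{\tau/R}\,h_i\big),$$
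omitting the second blocks when $\mathbf W_2$ is absent. Then $X\psi_i$ is the remaining logit vector. In both $\|X\|_F^2$ and $\|\psi_i\|_2^2$, the first block contributes at most $VHA$ and the second at most $R\tau$. Hence we may take $\alpha\beta\le\sqrt2VH\Gamma$.

The matrix $T=\sqrt2\operatorname{diag}(\sqrt{VH}\,\mathbf S_m^{1/2},\sqrt{R\tau}\,I)$ satisfies the hypothesis of Proposition A.5. The second block of $\psi_i$ does not depend on $\mathbf W$, so
$$\mathfrak w\le\sqrt2\,V\sum_{j\le m}s_j\,\mathbb E\Big\|\sum_ig_{ij}h_i\Big\|_\infty\le2VHA\sqrt{n\log(2d)}.\tag{A.8}$$
Since $d\le N$, Proposition A.5 and (A.1) give (4.1). $\square$

*Proof of Corollary 4.4.* Deleting the components $j>k$ changes each logit by at most $VH(\sum_{j>k}s_j^2)^{1/2}$. Repeat the preceding proof with $k$ in place of $m$ and with the first blocks only, letting $\psi$ range over both $\mathbf V$ and $h$. The first inequality in (A.8), averaged over the sample, becomes $\mathbb E\mathfrak w\le\sqrt2\,Vn\mathfrak G_n\sum_{j\le k}s_j$. $\square$

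## B Proof of Theorem 4.5

**Preliminaries.** We use three constructions.

*Paired points.* Let $P\le2n$, and draw $n$ points $(p,\varsigma)$ uniformly from $[P]\times\{\pm1\}$. Let $Z_p$ be the count of $(p,-1)$ minus the count of $(p,1)$. Put $\omega_p=\operatorname{sign}Z_p$, breaking ties by fair coins. By symmetry, the $\omega_p$ are independent uniform signs.

The function $f_\omega(p,\varsigma)=\varsigma\omega_p$ has population mean $0$ and sample mean $-\Delta$, where $\Delta=\sum_p|Z_p|/n$. We have $\mathbb EZ_p^2=n/P$ and $\mathbb EZ_p^4\le5(n/P)^2$. Hölder's inequality and a variance computation give
$$\mathbb E\Delta\ge\sqrt{P/(5n)},\qquad\mathbb E\Delta^2\le P/n,\qquad\mathbb E\Delta'\le\sqrt{2P/n},\tag{B.1}$$
where $\Delta'$ is the $\ell_1$-distance between the empirical and uniform distributions.

*Block bases.* Take $J$ disjoint blocks of coordinates of sizes $w_j\le V^2$, and let $v_j$ be the normalized indicator of block $j$. Complete these vectors to an orthonormal basis $\mathbf V$, using vectors supported in single blocks and coordinate vectors. Every column has $\ell_1$-norm at most $V$. For $x\in[-1,1]^J$, let $h(x)$ equal $Hx_j$ on block $j$ and zero elsewhere. Then
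$$\mathbf S\mathbf V^\top h(x)=(t_1x_1,\dots,t_Jx_J,0,\dots,0),\qquad t_j=Hs_j\sqrt{w_j}.$$
The *standard blocks* have $J=a$ and $w_j=\lfloor V^2\rfloor\ge V^2/2$.

*Padding.* Suppose that $\|U_0\|_2\le1$. Appending $K'$ copies of $(I-U_0^\top U_0)^{1/2}/\sqrt{K'}$ below $U_0$ produces a matrix with orthonormal columns. Each new row has norm at most $1/\sqrt{K'}$.

**Lemma B.1.** There are $r\le\min\{b,d\}$, points $h_1,\dots,h_r\in[-H,H]^d$, an orthogonal matrix $O$ and a block basis $\mathbf V$ such that $\mathbf W_0=O\mathbf S\mathbf V^\top$ satisfies $(\mathbf W_0h_p)_p=\mu$ for all $p\le r$, where $\mu\sqrt r\ge VH\Gamma/16$.

*Proof.* Let $r\le J$ be a power of two, and let $(\chi_{pg})$ be an $r\times r$ Hadamard matrix. Write the restriction of $(t_j)$ to $\{j\le J:j\equiv g\bmod r\}$ as $\tau_gu_g$, where $\tau_g\ge0$ and $u_g$ is a unit vector supported on that set. Take $r^{-1/2}\sum_g\chi_{pg}u_g$ as row $p$ of $O$. Take $h_p=h(x)$ with $x_j=\chi_{pg}$ for $j\equiv g$. Then $\mu\sqrt r=\sum_g\tau_g$. It suffices to make this at least $VH/8$ times the larger of the two terms of $\Gamma$.

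First use the standard blocks and $m/2<r\le m$. Monotonicity gives $\tau_g\ge t_g$ and $\tau_g^2\ge r^{-1}\sum_{r<j\le a}t_j^2$. This handles the first term of $\Gamma$, and also the second when $b\le a$.

Now let $a<b$ and suppose that the second term is nonzero. Put $\tilde s_j=\min\{s_j,s_a\}$ and $\tau^2=\sum_{j\le M}\tilde s_j^2\ge as_a^2$. Choose $J=r\in(M/4,M/2]$ and
$$w_j=\max\{1,\lfloor aV^2\tilde s_j^2/(2\tau^2)\rfloor\}.$$
Then $w_j\le V^2$ and $\sum_jw_j\le r+d/2\le d$. Moreover,
$$\sum_g\tau_g=\sum_{j\le r}t_j\ge\frac{VH\sqrt a}{2\tau}\sum_{j\le r}\tilde s_j^2\ge\frac{VH\sqrt a\,\tau}8.$$
Since $\sqrt a\,\tau$ is at least the second term of $\Gamma$, the lemma follows. $\square$

Note that $E\mathbf W_0\in\mathcal P$ for every linear isometry $E:\mathbb R^d\to\mathbb R^N$.

*Proof of Theorem 4.5(i).* Let $L=\lfloor\frac12\log_2N\rfloor$, and name $d2^L\le N$ words by the pairs $(p,\theta)\in[d]\times\{\pm1\}^L$. Assign distinct labels to the triples $(p,l,\varsigma)\in[r]\times[L]\times\{\pm1\}$. Define
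$$\ell(z,(p,l,\varsigma))=G\max\Big\{0,\max_{\theta:\,\theta_l=\varsigma}z_{(p,\theta)}\Big\},$$
and let the loss vanish for other labels. This loss is $G$-admissible.

Let $\mathcal D$ be uniform on the points $(h_p,(p,l,\varsigma))$, which form $P=rL\le2n$ pairs. The sample determines sign vectors $\omega^p\in\{\pm1\}^L$ for $p\le r$. Choose $\omega^p$ arbitrarily for $p>r$, and let $Ee_p=e_{(p,\omega^p)}$. The loss of $E\mathbf W_0$ is $G\mu(1+f_\omega)/2$. Now (B.1) and Lemma B.1 give (4.2).

For the statement about minimizers, let $q=\lceil2n/(rL)\rceil$, so that $2n\le rqL\le4n$. Use the words $(p,g,\theta)\in[r]\times[q]\times\{\pm1\}^L$ and $d-r$ spare words. Their number is at most $5n\sqrt N\le N$. Let $\mathcal D$ be uniform on the points $(h_p,(p,g,l))$, with loss $G\max\{0,\max_{\theta_l=1}z_{(p,g,\theta)}\}$.

Given a sample, set $\omega_l^{p,g}=1$ if $(p,g,l)$ is unseen, and $-1$ otherwise. Let $Ee_p=q^{-1/2}\sum_ge_{(p,g,\omega^{p,g})}$ for $p\le r$, and send the other basis vectors to the spare words. Then $E\mathbf W_0$ has zero training loss, so it is a minimizer. At least half of the points are unseen, so its expected loss is at least $G\mu/(2\sqrt q)\ge G\mu\sqrt{rL/n}/4$. $\square$

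*Proof of Theorem 4.5(ii).* Let $\mathcal D$ be uniform on the $r\le n$ pairs $(\varsigma h_p,p)$. Convexity gives $\ell(z,y)+\ell(-z,y)\ge2\log N$, so $L_{\mathcal D}\ge\log N$ everywhere.

Take $Ee_p=-\omega_p(e_p-e_{p+d})/\sqrt2$, with arbitrary signs for $p>r$. Each logit vector of $E\mathbf W_0$ has coordinate sum zero and Euclidean norm at most $\Lambda=VH\|s\|_2\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$L_S(E\mathbf W_0)\le\log N+\Lambda^2/N-\mu\Delta/\sqrt2.$$
By (B.1), $\mathbb E\,\mu\Delta/\sqrt2\ge VH\Gamma/(51\sqrt n)$. The hypothesis and $\Lambda\le\sqrt d\,VH\Gamma$ give $\Lambda^2/N\le VH\Gamma/(200\sqrt n)$. The claim follows. $\square$

*Proof of Theorem 4.5(iii).* Use the standard blocks. Constants may depend on $\gamma,c_2,\kappa$, and $o(1)$ refers to $a\to\infty$. Here $m=a$ and $\Gamma\le C\sum_{j\le a}s_j$.

*Summable priors.* In this case $\Gamma\le Cs_1$. Let $L=\lfloor\log_2a\rfloor$, and index $2^L$ blocks by $\theta\in\{\pm1\}^L$. The point $(l,\varsigma)$ has label $1$ and hidden state $h(x)$ with $x_\theta=\varsigma\theta_l$. The matrix $-s_1e_1v_\omega^\top\in\mathcal P$ has loss $\log(1+(N-1)e^{t_1\varsigma\omega_l})$. Its two values differ by at least $t_1$. Apply (B.1) with $P=L\ge c\log N$.

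*Polynomial priors with $1/2<\gamma\le1$.* Put $L=\lceil\frac13\log_2N\rceil=O(\log a)$ and $K=2^L\ge a$. Let $\mathcal J=\{j:\sqrt a<j\le a\}$, $A=\sum_{\mathcal J}t_j$ and $\tau^2=\sum_{\mathcal J}t_j^2$. Elementary summation gives
$$A\ge cVH\Gamma\ge ct_1,\qquad\tau\le Ct_1a^{(1-2\gamma)/4},\qquad c\sqrt a\le A^2/\tau^2\le a.$$
Let $\eta=1/100$ and $q=\lfloor\eta^2A^2/(16L\tau^2)\rfloor$. Draw independent uniform sign vectors $x_p$ supported on $\mathcal J$, for $p\in[Kq]$.

The point $(p,l,\varsigma)$, with $l\le L$, has hidden state $h(\varsigma e_l+x_p)$. Its label is a fixed word whose embedding will be zero. There are $P=KqL\le n$ pairs. The resulting vectors $\omega^p\in\{\pm1\}^L$ are uniform, mutually independent, and independent of the $x_p$.

Let $\mu=A/(C_0\sqrt{Kq})$ for a large absolute constant $C_0$. Define a $K\times a$ matrix, with rows indexed by $\theta\in\{\pm1\}^L$, by
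$$(U_0)_{\theta l}=\frac{\mu\theta_l}{t_l}\quad(l\le L),\qquad(U_0)_{\theta j}=\frac\mu A\sum_{p:\,\omega^p=\theta}x_{pj}\quad(j\in\mathcal J),$$
and by zero elsewhere. At the point $(p,l,\varsigma)$, row $\theta$ produces the logit
$$\mu\big(\varsigma\theta_l+\mathbf 1\{\theta=\omega^p\}+\zeta_{p\theta}\big),\qquad\zeta_{p\theta}=\frac1A\sum_{p'\ne p:\,\omega^{p'}=\theta}\ \sum_{j\in\mathcal J}t_jx_{p'j}x_{pj}.$$

The following events hold together with probability $1-o(1)$.

1. Each $\theta$ equals $\omega^p$ for at most $2q$ indices $p$. By Chernoff's bound, this fails with probability at most $Ke^{-q/3}$.
2. All $|\zeta_{p\theta}|\le\eta$. Given event 1, Hoeffding's inequality bounds each failure probability by $2e^{-4L}$, and there are at most $8^L$ pairs $(p,\theta)$.
3. $\|U_0\|_2\le1$. The first $L$ columns are orthogonal, with norms at most $\mu\sqrt K/t_L\le C\sqrt L\,\tau/t_L=o(1)$. Given $\omega$ satisfying event 1, the other entries are independent, centered and subgaussian with variance proxy $\sigma^2=2/(C_0^2K)$. A matrix with such entries and at most $K$ rows and columns has norm at most $C\sigma\sqrt K$ with probability $1-2e^{-K}$ (Vershynin, 2018, Theorem 4.4.5). This is at most $1/2$ for large $C_0$.

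On these events, pad $U_0$ with $K'=\lfloor N/(2a)\rfloor\ge LKq$ copies and fill the remaining rows with zeros. Use the resulting columns as left singular vectors for $s_1,\dots,s_a$. This defines $\mathbf W\in\mathcal P$.

The padding logits are at most $2t_1/\sqrt{K'}=o(\mu)$. Hence the largest logit is within $\eta\mu$ of $\mu(3+f_\omega)/2$. The hypothesis $s_1VH\ge N$ gives $\log N\le\eta\mu$, so the loss is within $2\eta\mu$ of the same quantity. Consequently,
$$\mathrm{Gap}\ge\mu\Delta/2-2\eta\mu\Delta'.$$
Off these events, $\mathbf W=0$ gives $\mathrm{Gap}\ge0$. By (B.1) and Cauchy–Schwarz,
$$\mathbb E\,\mathrm{Gap}\ge\Big(\frac1{2\sqrt5}-2\sqrt2\,\eta-o(1)\Big)\mu\sqrt{\frac Pn}\ge cA\sqrt{\frac Ln}.$$
Some fixed choice of the $x_p$ attains at least this average. $\square$

## C Proof of Theorem 4.7

*Proof of part (i).* Constants may depend on $\gamma$. Write $\mathbf W=\mathbf U\mathbf S\mathbf V^\top$ as in Appendix A. We bound the Rademacher averages of the two terms of cross-entropy separately.

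*The label term.* Let $Z=\sum_i\epsilon_ie_{y_i}h_i^\top$. Then $|\langle\mathbf W,Z\rangle|\le V\|s\|_1\max_{l\le d}\|Ze_l\|_2$. Each column norm has mean at most $H\sqrt n$ and bounded differences $2H$. By McDiarmid's inequality, their expected maximum is at most $CH\sqrt{n\log(2d)}$.

*The log-partition term.* The function $\phi(z)=\log\sum_ke^{z_k}$ is convex, $1$-Lipschitz and symmetric. For a row $u\in\mathbb R^d$, put $\theta=\gamma-3/2$ and
$$\|u\|_*=\sum_jj^{-\gamma}|u_j|,\qquad\nu(u)^2=\frac{\sum_{j\le d}j^{-1-\theta}u_j^2}{\sum_{j\ge1}j^{-1-\theta}}.$$
The rows $u_k$ of $\mathbf U$ satisfy $\sum_k\nu(u_k)^2\le1$.

If $\nu(u)\le1$, Cauchy–Schwarz gives $\|u\|_*\le C$ and $\sum_{j>J}j^{-\gamma}|u_j|\le CJ^{-(1+\theta)/2}$. Apply the volume bound to the first $J\asymp\varepsilon^{-2/(1+\theta)}$ coordinates. It shows that for some $p<2$ and all $\varepsilon\le1$, the set $\{\nu\le1\}$ has an $\varepsilon$-net in $\|\cdot\|_*$ of log-cardinality at most $C\varepsilon^{-p}$. Fix such nets, and fix $\eta\in(0,1)$ with $p(1+\eta)<2$.

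Choose a maximizer for each $\epsilon$. By the symmetry of $\phi$, we may sort its rows by decreasing $\nu(u_k)$. Define the level $l_k$ by $2^{-l_k-1}<\nu(u_k)\le2^{-l_k}$, with $l_k=\infty$ for zero rows. For $j\ge1$, let $Y_j'$ record the following:

- The number of rows at each level $l\le2j$. Because the rows are sorted, this determines every $l_k\le2j$.
- For each $k$ with $l_k\le j$, the nearest point to $2^{l_k}u_k$ in the net of radius $2^{-(1+\eta)(j-l_k)}$.

Level $l$ contains at most $4^{l+1}$ rows, so
$$\mathrm{Ent}(Y_j')\le Cj^2+C\,\mathbb E\sum_{k:\,l_k\le j}2^{p(1+\eta)(j-l_k)}.$$
It follows that $\sum_j4^{-j}\mathrm{Ent}(Y_j')\le C+C\,\mathbb E\sum_k4^{-l_k}\le C$.

Apply Lemma A.2 to $t=(t_i)_i$ with $t_i=\mathbf S\mathbf V^\top h_i$. As in (A.8), its width is at most $\mathfrak w=Cs_*VH\sqrt{n\log(2d)}$. The filtration generated by the $Y_j$ and the $Y_j'$ has bounded cost. Considering the cases $l_k\le j$, $j<l_k\le2j$ and $l_k>2j$ separately, we find
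$$2^j\|u_k-u_k^{(j)}\|_*\le\rho_{jk}:=C\big(2^{-\eta|j-l_k|}+2^{-j}\big),\qquad\sum_j\rho_{jk}^2\le C.$$
Since the rows of $\mathbf U$ have Euclidean norm at most one,
$$|z_{ik}-z_{ik}^{(j)}|\le s_*VH\,2^{-j}\rho_{jk}+\|t_i-t_i^{(j)}\|_2.$$
Thus $\sum_i\mathcal V_i\le Cn(s_*VH)^2+C\mathfrak w^2$. Lemma A.1 and (A.1) complete the proof. $\square$

*Proof of part (ii).* Let $t\to\infty$ through the integers, and put $q=2^t-1$ and $K=2^{q(t-1)}$.

*An incidence structure.* A *center* is a linear map $\mathbb F_2^t\to\mathbb F_2^q$. A *query* is a linear map into $\mathbb F_2^q$ defined on a linear hyperplane of $\mathbb F_2^t$. There are $2^qK$ centers and $P=qK$ queries. Each center extends $q$ queries, and each query has $2^q$ extensions. Distinct centers share at most one query, because two distinct hyperplanes span the space.

Attach to each center or query the normalized indicator vector $f$ of its graph with the origin removed. If a center extends a query, their inner product is $\alpha=\sqrt{(2^{t-1}-1)/q}\ge1/2$. Otherwise they agree only on a proper subspace of the hyperplane, and the inner product is at most $\alpha/2$.

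*The sample.* Draw $n=\lfloor P\log2\rfloor$ uniform queries. A fixed set of $k\le2q$ queries is missed with probability $(1+o(1))2^{-k}$. Call a center *free* if none of its queries is drawn.

The number $Z$ of free extensions of a given query satisfies $\mathbb EZ=1+o(1)$ and $\mathbb EZ^2\le3+o(1)$. Hence $\mathbb P(Z\ge1)\ge1/4$. With probability at least $1/7$, at least one eighth of the queries therefore have a free extension.

Let the rows of $F$ be the vectors of the free centers. Then $\mathbb E\|F\|_F^2=(1+o(1))K$. Two distinct centers are both free with probability at most $(2+o(1))4^{-q}$. Inner products between centers lie in $[0,1]$ and average $2^{-q}$. Therefore
$$\mathbb E\|F\|_2^4\le\mathbb E\|FF^\top\|_F^2\le CK^22^{-q}.$$

*Dimension reduction.* Let $\Pi$ be an independent standard Gaussian matrix with $r=\lceil C_1qt\rceil$ rows. For unit vectors $f,f'$, the quantity $\langle\Pi f,\operatorname{sign}(\Pi f')\rangle$ is a sum of $r$ independent subgaussian terms of mean $\sqrt{2/\pi}\langle f,f'\rangle$. There are at most $2^{3qt}$ center-query pairs. For large $C_1$, with probability $1-o(1)$, all of these sums lie within $\sqrt{2/\pi}\,\alpha r/10$ of their means.

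The Chevet–Gordon inequality states that $\mathbb E_\Pi\|F\Pi^\top\|_2\le\|F\|_F+\sqrt r\|F\|_2$. Thus $\mathbb E\|F\Pi^\top\|_2\le2\sqrt K$, and $\|F\Pi^\top\|_2\le100\sqrt K$ except with probability $1/50$. We may therefore fix $\Pi$ so that all three events hold with probability at least $1/10$ over the sample.

*The embedding matrix.* Let $d=r+1$. A query with vector $f'$ has hidden state $H(\operatorname{sign}(\Pi f'),1)$. Put
$$\beta=\frac{\sqrt{2/\pi}\,\alpha r}{100\sqrt K},\qquad U_0=\begin{pmatrix}F\Pi^\top/(100\sqrt K)&0\\0&3\beta/4\end{pmatrix},\qquad\mu=Hs_d\beta.$$
Then $\|U_0\|_2\le1$. Assign the last row of $U_0$ to a fixed word, which is the label of every query. Pad $U_0$ with $K'=\lceil4d/\beta^2\rceil$ copies, and add zero rows to reach $N=2^qK+1+K'd$. Call the result $\mathbf U$. Then $\mathbf W=s_d\mathbf U$ belongs to $\mathcal P$, with $\mathbf V=I$.

The label always has logit $0.75\mu$. A sampled query has no free extension, so all of its other logits are at most $0.6\mu$. Hence $L_S(\mathbf W)\le Ne^{-0.15\mu}\le1/n$ for large $H$. A query with a free extension has a logit of at least $0.9\mu$, so $L_{\mathcal D}(\mathbf W)\ge0.15\mu/8$. Finally, $n\asymp qK$ and $q\asymp d/\log d$, so
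$$\mu\ge cHs_d\,d\sqrt{\frac qn}\ge\frac{c\,s_1H\,d^{3/2-\gamma}}{\sqrt{n\log d}}.\qquad\square$$
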